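# The Price of Smoothness in Nonparametric Estimation of Mean Residual Life

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask by what factor smoothing must inflate the mean squared error of the empirical estimator of mean residual life, in the worst case over all ages and all continuous life distributions with finite variance. Consider estimators built from a nonnegative spline failure rate of degree $m$ with simple knots at the observations of a complete sample. The least factor that they can guarantee for every sample size $n$ is exactly $(m+2)^2$, and we construct an estimator that guarantees it. Uniformly in $n\ge m+2$, the least factor is $(1+o(1))m^2$ as $m\to\infty$. For the piecewise linear failure rates of Na, Kim and Park it exceeds 3 for every $n\ge3$, however the coefficients are chosen. For arbitrary continuous estimators it exceeds 1.6 for every $n\ge2$.

## 1. Introduction

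Let $X$ be a lifetime with continuous distribution $F$, reliability function $\overline F=1-F$ and finite variance. Its mean residual life (MRL) at age $x$ is

$$e(x)=E(X-x\mid X>x).\tag{1.1}$$

Suppose that $N$ members of a random sample $X_1,\dots,X_n$ exceed $x$. The empirical estimator $e_n(x)$ of Yang (1978) is the average of their residual lives, and is 0 if $N=0$. Hall and Wellner (2017) review its theory. Put $p=\overline F(x)$, $\sigma^2(x)=\mathrm{Var}(X\mid X>x)$ and $h_n(p)=E(N^{-1};N\ge1)$. Conditioning on $N$ gives its mean squared error (MSE),

$$E(e_n(x)-e(x))^2=\sigma^2(x)h_n(p)+e(x)^2(1-p)^n.\tag{1.2}$$

Since $e_n$ has jumps, several smooth versions have been proposed; see Chaubey and Sen (1999) and Mugdadi and Teweldemedhin (2013). Na, Kim and Park [10], following Klotz (1982), fit by maximum likelihood a piecewise linear failure rate with knots at the observations. Their limit theorems assume no smoothness of $F$ beyond continuity. In their Weibull and gamma simulations, the MSE of $e_n$ divided by that of their estimator lies between 1.00 and 1.16 at every decile. It is natural to ask whether some choice of spline coefficients makes this comparison hold for all continuous $F$ and, if not, how close one can come.

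Related questions have been studied for the distribution function. Read (1972), Reiss (1981) and recently Lyu, Ouimet and Feng (2026) obtain second order gains from smoothing at a fixed regular $F$. In the other direction, Rosenblatt (1956) shows that no density estimator is unbiased, and Cohen and Kuo (1985) prove that the empirical distribution function is admissible. Zieliński (2007) shows that standard kernel estimators are not uniformly accurate over continuous distributions, and repairs them with a random bandwidth. We know of no earlier result that bounds the worst-case MSE ratio from below over all continuous estimators or over a spline class.

In this paper we give such bounds, and a spline estimator that matches them exactly for $n\le m+2$ and asymptotically as the degree $m$ grows. For larger $n$ and fixed $m$ we obtain bounds but not the exact value.

The reason for the loss is as follows. When all survivors fail at nearly the same time, $e_n$ is nearly exact. A competitor with a bounded MSE ratio must then be nearly exact too, even when there is only one survivor. But a spline estimator with this property cannot change appreciably across an isolated cluster of $m+1$ failures. Just before such a cluster, it must report the residual life of the one late survivor instead of the average of $m+2$ residual lives.

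The estimator and the theorems are stated in Section 2 and proved in Section 3. Section 4 gives numerical values.

## 2. The Proposed Estimator and the Lower Bounds

Let $n\ge2$, let $X_{(1)}<\dots<X_{(n)}$ be the order statistics, and put $X_{(0)}=0$. An estimator $\tilde e$ is a measurable function of the age and the sample. Let $\mathcal C$ be the class of estimators that are continuous in $x$ on $[0,X_{(n)})$. For $m\ge0$, let $\mathcal S_m\subset\mathcal C$ consist of those that on this interval have the form

$$\tilde e(x)=\frac{\tilde\mu-\int_0^x\tilde S(u)\,du}{\tilde S(x)},\qquad \tilde S(x)=\exp\Big(-\int_0^x\tilde\lambda(u)\,du\Big).\tag{2.1}$$

Here $\tilde\mu$ is any statistic, and $\tilde\lambda\ge0$ is a spline of degree $m$ with simple knots at the observations. Its coefficients may depend on the data in any way. The estimator of Na, Kim and Park lies in $\mathcal S_1$ and has $\tilde\mu=\overline X$. Throughout, we put

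$$r=1\ \text{ for }\mathcal C,\qquad r=m+1\ \text{ for }\mathcal S_m .$$

We now define a member of $\mathcal S_m$. Add auxiliary knots $X_{(i)}=iX_{(1)}$ for $i<0$. For $1\le i\le n-1$, let $B_i$ be the B-spline with knots $X_{(i-r)},\dots,X_{(i)}$. It is positive between its extreme knots and zero outside them (de Boor, 1978). For $\theta\in[0,\infty)^{n-1}$, put $\lambda_\theta=\sum_i\theta_iB_i$ and

$$e_\theta(x)=\int_x^{X_{(n)}}\exp\Big(-\int_x^u\lambda_\theta\Big)du\quad(0\le x\le X_{(n)}),\tag{2.2}$$

with $e_\theta(x)=0$ for larger $x$. Let $v_k$ be the average of $X_{(k+1)},\dots,X_{(n)}$ for $0\le k<n$, and let $v_k=X_{(n)}$ for $k\ge n$. Starting from $\theta=0$, iterate the map $\Psi$ with components

$$\Psi_i(\theta)=\frac{v_i-v_{i-1}}{\int_0^\infty B_i(u)e_\theta(u)\,du}.\tag{2.3}$$

The proposed estimator $e^*$ is $e_\theta$ at the limit. It spreads each jump of $e_n$ over the $r$ spacings that precede the jump.

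We use the following assumptions.

A1. $F$ is a continuous life distribution.

A2. $E X^2<\infty$.

When $\overline F(x)>0$, define the inflation factor

$$R(\tilde e;F,x)=\frac{E(\tilde e(x)-e(x))^2}{E(e_n(x)-e(x))^2}.$$

This is the reciprocal of the ratio tabulated in [10]. For the class $\mathcal C$ or $\mathcal S_m$ and $0\le q<1$, put

$$\rho_n(q)=\inf_{\tilde e}\ \sup_{F,x:\ \overline F(x)>q}R(\tilde e;F,x),\qquad \rho_n=\rho_n(0),$$

where $\tilde e$ ranges over the class and $F$ satisfies A1–A2. Finally, let $\Pi_t$ be Poisson with mean $t$, and put

$$L_r=\sup_{t>0}\frac{P(\Pi_t\le r)}{E(1+\Pi_t)^{-2}}.\tag{2.4}$$

**THEOREM 2.1** The iteration converges, and $e^*$ belongs to $\mathcal S_m$ with $\tilde\mu=\overline X$. Under A1–A2,

$$R(e^*;F,x)\le\min(n,m+2)^2\quad\text{whenever }\overline F(x)>0.$$

If $\overline F(T)>0$, then $\sup_{x\le T}|e^*(x)-e_n(x)|=O(1/n)$ almost surely. Hence $e^*$ shares the consistency and the Gaussian limit of $e_n$ on $[0,T]$.

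**THEOREM 2.2** For each of the classes $\mathcal C$ and $\mathcal S_m$:

(a) If $n\le r+1$, then $\rho_n=n^2$.

(b) If $n\ge r+1$, then $L_r\le\rho_n\le(r+1)^2$. Moreover, $L_r/r^2\to1$ as $r\to\infty$.

(c) For $\mathcal S_m$, both $\liminf_n\rho_n$ and $\limsup_n\rho_n$ equal

$$m^2-(2+o(1))\,m^{3/2}\sqrt{\log m}\qquad(m\to\infty).$$

In particular, $\sup_n\rho_n$ is exactly 4 for $\mathcal C$ and exactly $(m+2)^2$ for $\mathcal S_m$. Away from the right tail the factor is of smaller order in $m$, but it does not tend to 1 as $n$ grows.

**THEOREM 2.3** Let $0<q<1$. For each of the classes $\mathcal C$ and $\mathcal S_m$,

$$\sup_{t>0}tP(\Pi_t\le r)\le\liminf_n\rho_n(q)\le\limsup_n\rho_n(q)\le(1+\sqrt r)^2 .$$

Both bounds are $(1+o(1))r$ as $r\to\infty$. In addition, $\liminf_n\rho_n(q)>1$ for every one of these classes.

The bound $L_r$ does not require $F$ to change with $n$.

**THEOREM 2.4** Fix one of the classes $\mathcal C$ and $\mathcal S_m$, and let $\tilde e_n$ belong to it for every $n$. There is a single absolutely continuous $F$ satisfying A1–A2 such that

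$$\limsup_n\ \sup_{x:\ \overline F(x)>0}R(\tilde e_n;F,x)\ge L_r.$$

**EXAMPLE 2.1** For every $n\ge2$, the estimator $\hat e$ of Na, Kim and Park has an unbounded inflation factor, even among Weibull distributions. On $[0,X_{(1)}]$ its failure rate is $\hat\theta_1u/X_{(1)}$, where

$$\hat\theta_1=\frac{2}{nX_{(1)}+(n-1)(X_{(2)}-X_{(1)})}.$$

Take scale 1 and let the shape parameter tend to infinity, so that $E(X-1)^2\to0$. At $x=1/2$ we have $e(x)\to1/2$, and (1.2) tends to 0. However, in probability,

$$\hat e(1/2)\to\exp\Big(\frac1{4n}\Big)\Big(1-\int_0^{1/2}\exp(-u^2/n)\,du\Big)>\frac12 .$$

## 3. Proof of Theorems

The upper bounds rest on the following lemma.

**LEMMA 3.1** The iteration (2.3) converges, $e^*(0)=\overline X$, and for $0\le k<n$,

$$v_k\le x+e^*(x)\le v_{k+r}\qquad(X_{(k)}\le x<X_{(k+1)}).$$

**PROOF** We have $e_\theta'=\lambda_\theta e_\theta-1$ almost everywhere on $[0,X_{(n)}]$, and $e_\theta(X_{(n)})=0$. Therefore

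$$x+e_\theta(x)=v_{n-1}-\sum_{i=1}^{n-1}\theta_i\int_x^\infty B_ie_\theta .\tag{3.1}$$

Suppose that $\theta\le\Psi(\theta)$ componentwise and that $X_{(k)}\le x<X_{(k+1)}$. The terms with $i\le k$ vanish, and each remaining term is at most $v_i-v_{i-1}$. Thus $x+e_\theta(x)\ge v_k$, that is, $e_\theta\ge e_n$. It follows that $\Psi_i(\theta)\le(v_i-v_{i-1})/\int_0^\infty B_ie_n<\infty$.

The map $\Psi$ is continuous, and it is increasing because $e_\theta$ decreases in $\theta$. So the iterates increase, obey the bound just obtained, and converge to a fixed point. At that point the terms of (3.1) with $i>k+r$ equal $v_i-v_{i-1}$, which gives the upper inequality. At $x=0$ all terms equal $v_i-v_{i-1}$, so $e^*(0)=v_0=\overline X$. □

For the lower bounds we first show that a spline cannot have a spike on a cluster of only $m+1$ knots.

**LEMMA 3.2** Let $0<\ell\le1$. There are $\delta_0>0$ and $C$, depending only on $m$ and $\ell$, with the following property. If $\delta\le\delta_0$ and $s$ is a spline of degree $m$ on $[a-1,a+\ell/2]$ with at most $m+1$ simple knots, all in $[a-\delta,a+\delta]$, then

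$$\sup_{|u-a|\le\delta}|s(u)|\le C\Big(\int_{a-1}^{a-1/2}|s|+\int_{a+\ell/4}^{a+\ell/2}|s|\Big).\tag{3.2}$$

**PROOF** Take $a=0$ and $\delta<\ell/4$, and let the knots be $y_1,\dots,y_k$. Using divided differences in $y$, write

$$s(u)=P(u)+\sum_{i=1}^kb_i\,[y_1,\dots,y_i](u-y)_+^m ,$$

where $P$ is a polynomial of degree at most $m$. To the left of the cluster, $s=P$. To its right, $s=P+\sum b_iP_i$, where $P_i(u)=[y_1,\dots,y_i](u-y)^m$.

As $\delta\to0$, $P_i$ tends to $(-1)^{i-1}\binom m{i-1}u^{m-i+1}$, uniformly in the knots. These limits are linearly independent because $k\le m+1$. All norms on polynomials of degree at most $m$ are equivalent. Hence, for small $\delta$, the coefficients of $P$ and the $b_i$ are bounded by a constant times the sum of the two integrals in (3.2).

Finally, a divided difference of order $i-1$ is an average of the $(i-1)$th derivative divided by $(i-1)!$. So for $|u|\le\delta$,

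$$\big|[y_1,\dots,y_i](u-y)_+^m\big|\le\binom m{i-1}(2\delta)^{m-i+1}\le2^m.\qquad\square$$

We next choose distributions adapted to the estimator, in the spirit of Yu and Chow (1991). Let $G$ be a distribution on $[0,1]$ with bounded density. Let

$$0<\ell\le\epsilon\le\tfrac14,\qquad 2\le a\le3,\qquad 0<\delta\le\ell^2 .$$

Let $U$ be uniform on $[a-\delta,a+\delta]$, let $V$ be uniform on $[a+\ell,a+\ell+\ell^2]$, and put

$$F_{p,w}=(1-p)G+p(1-w)U+pwV\qquad(0<p\le1,\ 0<w<1).\tag{3.3}$$

Let $K$ and $J$ count the observations from $U$ and $V$. The conditional law $Q_{k,j}$ of the sample given $(K,J)=(k,j)$ does not depend on $(p,w)$. Call $(k,j)$ *hidden* if $0\le k\le r$, $j\ge1$ and $k+j\le n$.

Call $a-1$, $a-\frac12$, $a+\delta$, $a+\frac\ell4$ and $a+\frac\ell2$ the *check ages*, and put $d(x)=a+\ell-x$. Define the events

$$A=\{|\tilde e(x)/d(x)-1|\le\epsilon\text{ at all five check ages}\},\qquad H=\{|\tilde e(a-\delta)/\ell-1|\le3\epsilon\}.$$

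**LEMMA 3.3** Let $\tilde e$ belong to $\mathcal C$ or $\mathcal S_m$. Given $n,G,\epsilon,\ell$, one can choose $a$ and $\delta$ so that

$$Q_{k,j}(H^c)\le\epsilon+Q_{k,j}(A^c)\quad\text{for every hidden }(k,j).$$

**PROOF** On $A$ we have $|\tilde e(a+\delta)-\ell|\le2\epsilon\ell$. Put $\Delta=|\tilde e(a-\delta)-\tilde e(a+\delta)|$. It suffices to arrange that $Q_{k,j}(A\cap\{\Delta>\epsilon\ell\})\le\epsilon$. Since $j\ge1$, all the ages involved are below $X_{(n)}$.

*The class $\mathcal S_m$.* For $x<y<X_{(n)}$, formula (2.1) and $\tilde\lambda\ge0$ give

$$0\le\tilde e(x)-\tilde e(y)\exp\Big(-\int_x^y\tilde\lambda\Big)\le y-x.\tag{3.4}$$

On $A$ we have

$$\tilde e(a-1)\ge\tfrac34,\quad 0<\tilde e(a-\tfrac12)\le1,\quad \tilde e(a+\tfrac\ell4)\ge\tfrac\ell2,\quad 0<\tilde e(a+\tfrac\ell2)\le\ell .$$

By (3.4), each integral in (3.2) with $s=\tilde\lambda$ is then at most $\log4$. As $k\le m+1$, Lemma 3.2 gives $\tilde\lambda\le C'$ on $[a-\delta,a+\delta]$, where $C'$ depends only on $m$ and $\ell$. Applying (3.4) again, we get $\Delta\le2\delta+2C'\delta\,\tilde e(a+\delta)$ on $A$. This is at most $\epsilon\ell$ for small $\delta$.

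*The class $\mathcal C$.* Draw $a$ uniformly from $[2,3]$ and then draw the sample from $Q_{k,j}$. We claim that $\Delta\to0$ in probability as $\delta\to0$. For $k=0$ the joint law of $a$ and the sample does not depend on $\delta$, so the claim follows from continuity at $a$.

For $k=1$, $\Delta$ is at most the oscillation of $\tilde e$ over the ages in $[0,X_{(n)})$ within $2\delta$ of $X_{(n-j)}$. This oscillation does not involve $a$, and it tends to 0 for each fixed sample. After averaging over $a$, the sample has a density on $[0,4]^n$ that is bounded uniformly in $\delta$, because

$$\int(2\delta)^{-1}I(|y-a|\le\delta)\,da\le1 .$$

Dominated convergence proves the claim.

For small $\delta$, the sum of $Q_{k,j}(\Delta>\epsilon\ell)$ over the hidden pairs thus has average over $a$ less than $\epsilon$. Choose an $a$ for which the sum is less than $\epsilon$. □

**LEMMA 3.4** (i) Put $\beta=1-pw$ and let $\ell\le\beta^n/4$. If $R(\tilde e;F_{p,w},x)\le\rho$ at the check ages, then for every pair $(k,j)$ of positive probability,

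$$Q_{k,j}(A^c)\le\frac{(50\rho+10)\beta^n}{\epsilon^2P_{p,w}(K=k,J=j)}.\tag{3.5}$$

(ii) Let $D$ be a set of pairs with $Q_{k,j}(H^c)\le2\epsilon$. If $w<1-5\epsilon$, then

$$R(\tilde e;F_{p,w},a-\delta)\ge\frac{(1-2\epsilon)(1-w-5\epsilon)^2\,P_{p,w}((K,J)\in D)}{(\sqrt{w(1-w)}+2\epsilon)^2h_n(p)+(w+2\epsilon)^2(1-p)^n}.\tag{3.6}$$

**PROOF** (i) At a check age, $F_{p,w}(x)\le\beta$, and every survivor has residual life within $4\ell d(x)$ of $d(x)$. So (1.2) is at most $d(x)^2(16\ell^2+4\beta^n)\le5\beta^nd(x)^2$. Consequently,

$$E(\tilde e(x)/d(x)-1)^2\le10\rho\beta^n+32\ell^2\le(10\rho+2)\beta^n .$$

Apply Markov's inequality at the five ages, and condition on $(K,J)$.

(ii) At age $a-\delta$ the survival probability is $p$. The residual life divided by $\ell$ lies within $2\epsilon$ of a Bernoulli($w$) variable. Hence (1.2) is at most $\ell^2$ times the denominator of (3.6). On $H$, the error of $\tilde e$ is at least $(1-w-5\epsilon)\ell$. □

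**LEMMA 3.5** Let $\tilde e$ belong to $\mathcal C$ or $\mathcal S_m$, and let $0\le q<1$. Suppose that $R(\tilde e;F,x)\le\rho<\infty$ whenever $F$ satisfies A1–A2 and $\overline F(x)>q$. Then for every $\epsilon\in(0,\frac14]$ there are $\ell,a,\delta$ such that $Q_{k,j}(H^c)\le2\epsilon$ for all hidden pairs. Moreover, for $q<p\le1$ and $0<w<1$,

$$\rho\ge\frac{(1-w)^2P_{p,w}(K\le r,\ J\ge1)}{w(1-w)h_n(p)+w^2(1-p)^n}.\tag{3.7}$$

**PROOF** Give $G,U,V$ the weights $\beta/2,\ \beta/2,\ 1-\beta$, where $\beta<\min(\frac12,1-q)$. Every hidden pair has probability at least $2^{-n}\beta^{n-1}$. So the right side of (3.5) is at most $\epsilon$ when $\beta$ is small enough. Take $\ell=\min(\epsilon,\beta^n/4)$ and apply Lemma 3.3. This proves the first assertion.

Since $Q_{k,j}$ does not depend on the weights, (3.6) now applies to any other $(p,w)$, with $D$ the set of hidden pairs. Let $\epsilon\to0$. □

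**PROOF OF THEOREM 2.1** By Lemma 3.1, $e^*(0)=\overline X$, so (2.2) has the form (2.1) with $\tilde\mu=\overline X$.

Suppose that $N=n-k\ge1$, and put $s=\min(r,N-1)$. Lemma 3.1 gives $0\le e^*(x)-e_n(x)\le v_{k+s}-v_k$. By the Cauchy–Schwarz inequality, as in Mallows and Richter (1969),

$$(v_{k+s}-v_k)^2\le\frac{s}{N(N-s)}\sum_{i>k}(X_{(i)}-v_k)^2 .$$

Given $N$, the sum has expectation $(N-1)\sigma^2(x)$. Minkowski's inequality therefore yields

$$E\{(e^*(x)-e(x))^2\mid N\}\le c_N\frac{\sigma^2(x)}N,\qquad c_N=\Big(1+\sqrt{\frac{s(N-1)}{N-s}}\Big)^2 .$$

For $N\le r+1$ we have $c_N=N^2$. For $N\ge r+1$ the sequence $c_N$ is nonincreasing, with limit $(1+\sqrt r)^2$.

When $N=0$, both estimators vanish. Since $c_N\ge1$, comparison with (1.2) gives

$$R(e^*;F,x)\le E_p^*c_N,\tag{3.8}$$

where $E_p^*$ refers to the distribution $P_p^*(N=i)=P(N=i)/\{i\,h_n(p)\}$ on $1\le i\le n$. This proves the stated bound.

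Finally, if $N>r$, then $0\le e^*(x)-e_n(x)\le re_n(x)/(N-r)$ and $e_n(x)\le n\overline X/N$. The last assertion follows from the strong law of large numbers. □

**PROOF OF THEOREM 2.2** The upper bounds in (a) and (b) follow from Theorem 2.1; for $\mathcal C$, use $\mathcal S_0\subset\mathcal C$.

For the lower bounds, let $w\to0$ in (3.7) with $q=0$. Such skewed two-point laws also maximize the variance of a sample maximum; see Papadatos (1995). Given $N=K+J$, the count $J$ is binomial $(N,w)$. Hence

$$\rho_n\ge\frac{E(N;N\le r+1)}{h_n(p)}=\frac{P(Z\le r)}{E(1+Z)^{-2}},\tag{3.9}$$

where $Z$ is binomial $(n-1,p)$. Taking $p=1$ proves (a).

(b) Fix $t$, and let $L$ be the quotient in (2.4). Put $\phi(k)=I(k\le r)-L(k+1)^{-2}$. Then $\sum_k\phi(k)t^k/k!=0$, and $\phi$ is positive exactly on a set $\{k_0,\dots,r\}$.

The sequence $g(k)=k!\binom{n-1}k$ is log-concave on $0\le k\le n-1$ and zero afterwards, and $r\le n-1$. Take the chord of $\log g$ between $k_0$ and $r$, or a supporting line if $k_0=r$. This gives $c,z>0$ such that $cz^kg(k)\ge1$ for $k_0\le k\le r$ and $cz^kg(k)\le1$ otherwise. Thus

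$$c\sum_k\phi(k)\binom{n-1}k(zt)^k\ge\sum_k\phi(k)\frac{t^k}{k!}=0 .$$

So (3.9) is at least $L$ when $p/(1-p)=zt$. Therefore $\rho_n\ge L_r$.

Next, the inequality

$$\frac1{(k+1)^2}\le\frac1{(k+1)(k+2)}+\frac3{(k+1)(k+2)(k+3)}$$

gives $E(1+\Pi_t)^{-2}\le t^{-2}+3t^{-3}$. For $t=r-\sqrt{r\log r}$, the Chernoff bound gives

$$P(\Pi_t>r)\le\exp\{-(r-t)^2/(2r)\}=r^{-1/2}.\tag{3.10}$$

Hence $L_r\ge r^2-2r^{3/2}\sqrt{\log r}-O(r^{3/2})$. This completes (b) and proves the lower bound in (c).

(c) For the upper bound, fix $0<\gamma<1$ and put $\tau=r-\gamma\sqrt{r\log r}$. We bound (3.8) in two ranges of $p$.

Suppose first that $np\le\tau$. We have $P(N\ge1)^2\le np\,h_n(p)$ by the Cauchy–Schwarz inequality, and $P(N\ge1)\ge np/(1+np)$. Since $c_N\le N^2$,

$$E_p^*c_N\le np/h_n(p)\le(1+\tau)^2 .$$

Now suppose that $np\ge\tau$. As $c_{r+2}\sim r^2/2$, for large $r$ we have

$$E_p^*c_N\le(r+1)^2\{1-\tfrac13P_p^*(N\ge r+2)\}.$$

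The family $P_p^*$ has monotone likelihood ratio, so the probability on the right is least at $p=\tau/n$. As $n\to\infty$, this least value tends to

$$\frac{E(\Pi_\tau^{-1};\Pi_\tau\ge r+2)}{E(\Pi_\tau^{-1};\Pi_\tau\ge1)}\ge\frac12P(\Pi_\tau\ge r+3)=r^{-\gamma^2/2+o(1)}.$$

The inequality uses $1/(i+1)\le1/i\le2/(i+1)$ for $i\ge1$. The equality uses the moderate deviation estimate $\log P(\Pi_\tau\ge\tau+y\sqrt\tau)\sim-y^2/2$, valid when $y\to\infty$ and $y=o(\sqrt\tau)$.

Since $\gamma<1$, the bound in the second range is below $(1+\tau)^2$ for large $r$. Thus $\limsup_n\rho_n\le(1+\tau)^2$ for large $r$. As $\gamma<1$ was arbitrary, (c) follows. □

**PROOF OF THEOREM 2.3** For fixed $i$, $P_p^*(N\le i)\to0$ uniformly in $p>q$, because $h_n(p)\ge q/n$ and $P(N\le i)$ is exponentially small. The upper bound follows from (3.8). For the lower bound, take $p=1$ and $w=1-t/n$ in (3.7), and let $n\to\infty$. By (3.10), the lower bound is at least $(1+o(1))r$.

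It suffices to prove the strict inequality for $\mathcal C$. If it fails, then along a subsequence there are estimators satisfying the hypothesis of Lemma 3.5 with $\rho=1+o(1)$.

Fix one such $n$, and take the parameters supplied by Lemma 3.5. Let $W$ be $1-\tilde e(a-\delta)/\ell$ truncated to $[0,1]$. Along a sequence $\epsilon\to0$, let $\psi_n(k)$ be the limit of the $Q_{k,n-k}$-expectation of $nW$, for $0\le k\le n$. Since $(1,n-1)$ is hidden, $\psi_n(1)=0$.

Take $p=1$ and $w=1-t/n$, where $0<t<n$. Then $1-e(a-\delta)/\ell\to t/n$, so for small $\epsilon$ truncation does not increase the error. Jensen's inequality and (1.2) give

$$E(\psi_n(K)-t)^2\le\rho t,\qquad K\text{ binomial }(n,t/n).$$

Pass to a further subsequence on which $\psi_n(k)\to\psi(k)\in[0,\infty]$ for every $k$. By Fatou's lemma, $E(\psi(\Pi_t)-t)^2\le t$ for all $t>0$. Because $\psi(1)=0$, strict convexity shows that $(\psi(\Pi_t)+\Pi_t)/2$ has MSE strictly below $t$ for all $t$. This contradicts the admissibility of a Poisson observation as an estimator of its mean under squared error (Hodges and Lehmann, 1951). □

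**PROOF OF THEOREM 2.4** Fix $G$, $0<\rho<L_r$ and $0<\kappa<\frac12$. We claim that for every large $n$, some mixture (3.3) with $p\le2\kappa$ has $R>\rho$ at some age.

Suppose that this fails along a subsequence. Give $V$ the weight $\kappa$ and $U$ the weight $(1-\kappa)/n$. Then $\beta=1-\kappa$, and for $k\le r$,

$$P(K=k,J=1)\sim n\kappa\beta^{n-1}\exp(-1)/k! .$$

Take $\epsilon=n^{-1/4}$ and $\ell=\min(\epsilon,\beta^n/4)$. By (3.5) and Lemma 3.3, we can arrange that $Q_{k,1}(H^c)\le2\epsilon$ for all $k\le r$ when $n$ is large. Apply (3.6) to these pairs with $p=t/n$, and let $n\to\infty$. This gives

$$\rho\ge\frac{(1-w)^2\,tw\exp(-tw)\,P(\Pi_{t(1-w)}\le r)}{w(1-w)\,t\,E(1+\Pi_t)^{-2}+w^2\exp(-t)}.$$

Letting $w\to0$ and maximizing over $t$ yields $\rho\ge L_r$, a contradiction. The claim is proved.

The classes and the factor $R$ are unaffected by a change of time unit. Start with $F_0$ uniform on $[0,1]$, and apply the claim repeatedly with $G=F_{i-1}$ and $\kappa=\kappa_i$. We obtain increasing sample sizes $n_i$, ages $x_i$, and distributions

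$$F_i=(1-p_i)F_{i-1}+p_iG_i,\qquad p_i\le2\kappa_i,$$

with bounded densities on $[0,4^i]$, such that $R(\tilde e_{n_i};F_i,x_i)>L_r-1/i$.

Each $\kappa_i$ may be chosen after all the earlier steps. If these numbers decrease fast enough, $F_i$ converges in total variation to an absolutely continuous $F$ with $F=(1-t_i)F_i+\nu_i$. Here $\nu_i$ is a positive measure of mass $t_i$, and $\int(1+u^2)\,d\nu_i(u)$ can be made smaller than any tolerance fixed at step $i$. In particular, $F$ satisfies A2.

As that tolerance tends to 0, $e(x_i)$ and (1.2) under $F$ tend to their values under $F_i$. Also, the law of a sample of size $n_i$ from $F$ is at least $(1-t_i)^{n_i}$ times its law under $F_i$. Sufficiently small tolerances therefore give $R(\tilde e_{n_i};F,x_i)>L_r-1/i$ for every $i$. □

## 4. Numerical Study

Table 4.1 evaluates the bounds directly from their formulas. The lower bound for $\rho_n$ is the quotient in (2.4) at $t=r+1$, and holds for every $n\ge r+1$. The last two columns are the bounds of Theorem 2.3 as $n\to\infty$, with $t=r$ in the lower bound for $r\ge2$. Lower bounds are rounded down and upper bounds up.

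< Table 4.1 > Bounds on the least worst-case inflation of MSE.

| Class | $r$ | $\rho_n$, lower | $\rho_n$, upper | $\rho_n(q)$, lower | $\rho_n(q)$, upper |
|---|---|---|---|---|---|
| All continuous estimators, or $\mathcal S_0$ | 1 | 1.62 | 4 | $>1$ | 4 |
| Linear failure rate, $\mathcal S_1$ | 2 | 3.08 | 9 | 1.35 | 5.83 |
| Quadratic failure rate, $\mathcal S_2$ | 3 | 5.35 | 16 | 1.94 | 7.47 |
| Cubic failure rate, $\mathcal S_3$ | 4 | 8.60 | 25 | 2.51 | 9 |

Consider the ratio of MSE tabulated by Na, Kim and Park, at their sample size $n=100$. Its infimum over distributions and ages is 0 for the maximum likelihood coefficients. It is at least $1/9$ for the coefficients obtained from (2.3). No choice of coefficients in their model raises it to $1/3$, and no continuous estimator raises it to 0.62.

The distributions in our lower bounds have sharply clustered failure times. The results therefore do not conflict with gains observed at particular regular distributions, and we do not claim that $e^*$ shares those gains.
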